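\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\snr}{\mathbf{snr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Proof of the Error Bounds for\\ Hankel-Regularized System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Sun, Oymak and Fazel on identifying a linear system of order $R$ by Hankel nuclear norm regularization. We give a short, elementary proof of their error rates. We confine the error to a polytope and show that it never touches a face. The key step is a one-line covariance computation, and no Gaussian width, restricted eigenvalue or chaining bound is needed.

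One argument covers both sample size regimes of the original theorem. It gives the faster of the two rates with a number of samples linear in $R$, where the original proof needs a quadratic number.

The printed theorem requires two corrections. With the input normalization of its proof, the regularization weight must be reduced, and a factor $\sqrt{\log n}$ suffices, where $n$ is the Hankel size. The failure probability must also include a small term that does not vanish with the sample size. We show that the statement is false if either correction is omitted.
\end{abstract}

\section{Introduction}
System identification asks for a model of a dynamical system given its inputs and noisy outputs. Consider a system of order $R\ge1$ with $p$ inputs and one output,
\[
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+z_t .
\]
Its input-output behavior is determined by the impulse response $h_k=(CA^{k-1}B)^\top\in\R^p$. Fix $n\ge2$ and write $h=(h_1,\dots,h_{2n-1})$. The Hankel matrix $\cH(h)\in\R^{n\times np}$ has $(i,l)$ block $h_{i+l-1}^\top$. The only property of the system that our upper bounds use is $\operatorname{rank}\cH(h)\le R$. (Including a feedthrough term in $h$ adds at most one to the rank.)

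\medskip\noindent\textbf{The estimator.} We observe $y=\bar Uh+z\in\R^T$, where each row of $\bar U$ is the input of an independent rollout. Hankel regularization returns
\begin{equation}\tag{HNN}\label{hnn}
\hat h\in\arg\min_{h'}\ \tfrac12\|\bar Uh'-y\|_2^2+\lambda\|\cH(h')\|_* .
\end{equation}

\noindent\textbf{Performance criteria.} We measure the sample size $T$, the impulse response error $\|\hat h-h\|_2$ and the Hankel spectral error $\|\cH(\hat h-h)\|$. Let $\snr$ be the signal to noise ratio and put
\[
\eps=\sqrt{\frac{np}{\snr\times T}}\,\log n .
\]
Sun, Oymak and Fazel \cite[Thm.~1]{SOF} consider the shaped Gaussian inputs of Sec.~\ref{s:setup} and take $\lambda$ to be a constant multiple of $\eps$. They state that, with probability $1-O(R\log n\sqrt{p/T})$,
\begin{equation}\label{sof}
\frac{\|\hat h-h\|_2}{\sqrt2}\le\|\cH(\hat h-h)\|\lesssim
\begin{cases}\eps&\text{if } T\gtrsim\bar R:=\min(R^2\log^2n,\,n),\\
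\sqrt R\,\eps&\text{if } R\lesssim T\lesssim\bar R.\end{cases}
\end{equation}

\section{Contributions}
Our main contribution is a simpler proof of the rates in \eqref{sof}.

\medskip\noindent$\bullet$ \textbf{An elementary proof} (Sec.~\ref{s:upper}). Its probabilistic content is the independence of uncorrelated Gaussian vectors, two scalar tail bounds and a union bound. The Hankel structure enters through one deterministic lemma, which we prove in full.

\medskip\noindent$\bullet$ \textbf{A single regime} (Sec.~\ref{s:upper}). With $\lambda\asymp\eps/\sqrt{\log n}$, the error is $O(\eps)$ as soon as $T\gtrsim pR\log n$. This contains both cases of \eqref{sof} and removes the factor $\sqrt R$ from the second.

\medskip\noindent$\bullet$ \textbf{Two necessary corrections} (Sec.~\ref{s:lower}). With $\lambda\asymp\eps$ and the normalization used in the proof in \cite{SOF}, the error is $O(\eps\sqrt{\min(R,\log n)})$. The factor $\sqrt{\log n}$ does occur, so the first case of \eqref{sof} is false for that weight. Moreover, the failure probability does not tend to zero as $T\to\infty$ with $n$ fixed.

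\subsection{Prior Art}
The only proof of \eqref{sof} that we know of is that of its authors; we refer throughout to the arXiv version \cite{SOF}. For the second case, it extends the descent cone analysis of Cai, Qu, Xu and Ye \cite{Cai}, which rests on Gordon's theorem \cite{Gordon} and a norm bound for random Hankel matrices. For the first case, it adds a comparison of Gaussian widths \cite{Banerjee} and the matrix deviation inequality \cite[Thm.~9.1.1]{Vershynin}. These serve to control the design uniformly over a cone, at a cost of $pR^2\log^2n$ samples. We use none of these results.

Djehiche and Mazhar \cite{DM} bound the error of the Hankel penalized estimator in Schatten norms of index between 1 and 2, from a single trajectory. Wu, Cai, Xu and Yang \cite{Wu} shorten the random Hankel norm bound of \cite{Cai}, and use chaining to prove a restricted isometry property for a nonconvex method.

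Several of our ideas have precedents. Separating one direction of a Gaussian design from the rest is the basis of the work of Javanmard and Montanari \cite{JM} and Bellec and Zhang \cite{BZ} on the Lasso. The $\ell_\infty$ bound in \cite{BZ} is the closest analogue of our result. St\"oger and Zhu \cite{SZ} decouple every direction of a net to remove a quadratic rank dependence in nonconvex matrix sensing. Solving a constrained program and then showing that the constraint is idle is familiar from the primal-dual witness method \cite{Wainwright}. What appears to be new is to decouple on the faces of a polytope. There the auxiliary residual \emph{equals} the actual one, so no stability estimate is required.

Step 2 of our proof is the usual basic inequality \cite{NW}, with Mirsky's inequality used as in \cite{OMFH}. Lemma~\ref{l:test} is an elementary finite version of the dyadic description of trace class Hankel operators, due to Peller \cite[Ch.~6]{Peller} and, on a finite interval, Rochberg \cite{Rochberg}. A related description was applied to system identification in \cite{Shah}. Our first counterexample rests on the classical fact that averaging along antidiagonals is unbounded in operator norm \cite[Ch.~6]{Peller}.

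Section~\ref{s:setup} fixes the model and Section~\ref{s:main} states the results. Appendices~\ref{a:main} and~\ref{a:test} contain the whole proof of the upper bounds, and Appendix~\ref{a:lower} gives the counterexamples.

\section{Problem Setup}\label{s:setup}
We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. From here on, $c$ and $C$ denote positive absolute constants.

\medskip\noindent\textbf{Input shaping.} The $k$th antidiagonal of $\cH(h)$ has $d_k=\min(k,2n-k)$ blocks. Let $K$ multiply the $k$th block of a vector by $\sqrt{d_k}$, and set
\[
\beta=Kh,\qquad U=\bar UK^{-1},\qquad \cG(x)=\cH(K^{-1}x),\qquad f(x)=\|\cG(x)\|_* .
\]
Then $\|\cG(x)\|_F=\|x\|_2\le f(x)$. As in \cite[App.~B]{SOF}, the entries of $U$ are i.i.d.\ $\cN(0,1/T)$, the noise $z\sim\cN(0,\sigma_z^2I)$ is independent of $U$, and $\sigma_z^2=n/(\snr\times T)$. Thus $\snr$ is measured per input channel, and
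\[
\eps=\sigma_z\sqrt p\,\log n .
\]
A vector $\hat h$ solves \eqref{hnn} exactly when $\delta=K(\hat h-h)$ minimizes
\begin{equation}\label{F}
F(\delta)=\tfrac12\|z-U\delta\|_2^2+\lambda f(\beta+\delta),
\end{equation}
and then $\cH(\hat h-h)=\cG(\delta)$. Table~\ref{tab} compares the bounds in this model.

\begin{table}[t]
\centering
\caption{Bounds up to constants. The sample sizes for \cite{SOF} are those used in its proofs.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|c|}\hline
Result & $\lambda$ & Samples & Hankel spectral error\\\hline\hline
\cite{SOF}, first case & $\eps$ & $pR^2\log^2n$ & $\eps$ (but see Thm.~\ref{t:lower})\\\hline
\cite{SOF}, second case & $\eps$ & $pR\log^2n$ & $\eps\sqrt R$\\\hline
Corollary~\ref{c:main}(i) & $\eps/\sqrt{\log n}$ & $pR\log n$ & $\eps$\\\hline
Corollary~\ref{c:main}(ii) & $\eps$ & $pR\log^2n$ & $\eps\sqrt{\min(R,\log n)}$\\\hline
\end{tabular}
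\end{table}

\medskip\noindent\textbf{Standard facts.} Besides the optimality conditions for convex programs, we use the following.
\begin{itemize}\setlength{\itemsep}{0pt}
\item A centered Gaussian of variance at most $v$ exceeds $u>0$ with probability at most $e^{-u^2/(2v)}$.
\item A $\chi^2_T$ variable lies in $[T/2,2T]$ with probability at least $1-2e^{-T/16}$.
\item The unit sphere of $\R^p$ has a $\frac12$-net $\mathcal E$ of at most $5^p$ points, and $\|v\|_2\le2\max_{e\in\mathcal E}\ip ev$.
\item Mirsky's inequality \cite{Mirsky}: $\|X-Y\|_*\ge\sum_i|\sigma_i(X)-\sigma_i(Y)|$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values.
\end{itemize}

\section{Hankel Nuclear Norm Regularization}\label{s:main}
\subsection{Statistical guarantees}\label{s:upper}
Our main theorem covers every weight above the noise level.

\begin{theorem}\label{t:main}
Suppose $\lambda\ge C\sigma_z\sqrt{p+\log n}$ and $T\ge CR\lambda^2/\sigma_z^2$. With probability at least $1-e^{-c\lambda^2/\sigma_z^2}$, every solution of \eqref{hnn} satisfies
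\[
\frac{\|\hat h-h\|_2}{\sqrt2}\le\|\cH(\hat h-h)\|\le C\lambda\sqrt{\min(R,\log n)} .
\]
\end{theorem}

Since $p+\log n\le3p\log n$, substituting two values of $\lambda$ gives the following.

\begin{corollary}\label{c:main}
Let $C_1$ be a sufficiently large constant. Each statement below holds with probability at least $1-n^{-p}$, with implied constants depending only on $C_1$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] If $\lambda=C_1\eps/\sqrt{\log n}$ and $T\gtrsim pR\log n$, then $\|\cH(\hat h-h)\|\lesssim\eps$.
\item[(ii)] If $\lambda=C_1\eps$ and $T\gtrsim pR\log^2n$, then $\|\cH(\hat h-h)\|\lesssim\eps\sqrt{\min(R,\log n)}$.
\end{enumerate}
\end{corollary}

The sample size conditions lose nothing against \eqref{sof}, because the probability stated there is vacuous unless $T\gtrsim pR^2\log^2n$. So with the weight in (i), both cases of \eqref{sof} hold for every $T$, with failure probability $O(R\log n\sqrt{p/T})+n^{-p}$. The extra term is absorbed by the first whenever $T\le n^{2p}$.

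The statement in \cite{SOF} leaves the variance of $U$ open, and only its proof fixes it. Multiplying $U$ and $z$ by $\kappa$ preserves $\snr$ and has the same effect as dividing $\lambda$ by $\kappa^2$. Hence (i) also gives \eqref{sof} with the printed weight $C_1\eps$, if the entries of $U$ have variance $\sqrt{\log n}/T$.

\medskip
All that we need about Hankel matrices is the following lemma. Parts (a) and (b) say that few linear tests determine the dual norm of $f$ up to a constant.

\begin{lemma}\label{l:test}
There are an absolute constant $\gamma\ge1$ and a finite set $\cA\subset\R^{(2n-1)p}$ with $\log|\cA|\lesssim p+\log n$ such that, writing $N(x)=\max_{a\in\cA}\ip ax$, for all $a\in\cA$ and all $x,x'$,
\[
\text{\rm(a) } f(a)\le1,\qquad
\text{\rm(b) } \ip x{x'}\le\gamma N(x)f(x'),\qquad
\text{\rm(c) } \|\cG(x)\|\le\gamma\sqrt{\log n}\,N(x).
\]
\end{lemma}

Here is the idea behind Theorem~\ref{t:main}, for $\sigma_z=1$. We minimize $F$ over the polytope $\{N\le t\}$ with $t=20\lambda$. On the face $\ip a\delta=t$, the residual $r=z-U\delta$ is independent of $Ua+tz/T$. Hence $\ip{Ua}r$ equals $-t\ip zr/T\approx-t$ up to a scalar Gaussian. This pull towards the interior is stronger than the penalty, whose slope in direction $a$ is at most $\lambda$. So the minimizer lies on no face.

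\subsection{Lower bounds and the importance of the weight}\label{s:lower}
The next theorem explains our two departures from the printed statement. It is not used in the proof of Theorem~\ref{t:main}.

\begin{theorem}\label{t:lower}
Consider the model of Sec.~\ref{s:setup} with $p=1$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] Fix any $C_1>0$ and let $\lambda=C_1\eps$. For all large $n$, and all $T$ large enough in terms of $n$, there is a system of order at most $\sqrt n$ for which $\|\hat h-h\|_2\ge c\lambda\sqrt{\log n}$ with probability at least $1/2$.
\item[(ii)] Fix $n$, the ratio $\lambda/\sigma_z$ and any $M>0$. There is $\eta>0$ such that, for all large $T$ and every system, $\|\cH(\hat h-h)\|>M\eps$ with probability at least $\eta$.
\end{enumerate}
\end{theorem}

In particular, the factor $\sqrt{\log n}$ in Corollary~\ref{c:main}(ii) is sharp. The step of \cite[App.~B]{SOF} that misses it bounds $\|\cG\cG^*(W)\|$ by $1$ for a subgradient $W$ with $\|W\|\le1$. The map $\cG\cG^*$ averages along antidiagonals, and it can enlarge the spectral norm by a factor of order $\sqrt{\log n}$.

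\section{Future directions}
Our argument relies on exact independence, and so on Gaussian inputs and noise and on independent rollouts. An approximate version might reach sub-Gaussian inputs or a single trajectory. We also leave open whether $\min(R,\log n)$ in Theorem~\ref{t:main} can be replaced by $\log(2R)$, which is the growth exhibited by the example in Appendix~\ref{a:lower}.

\appendix
\section{Proof of the Spectral Norm Error Bound (Thm.~\ref{t:main})}\label{a:main}
The first and last rows of $\cH(\hat h-h)$ together contain every block of $\hat h-h$, which gives the left inequality. For the right one, divide $\beta$, $z$ and $\lambda$ by $\sigma_z$, so that $\sigma_z=1$. Put
\[
t=20\lambda,\qquad \cQ=\{\delta:\ \ip a\delta\le t\text{ for all }a\in\cA\}.
\]
The polytope $\cQ$ contains $0$ and is bounded by Lemma~\ref{l:test}(c). We take $C\ge640\gamma$, so that $T\ge t^2$ and $T\ge32\gamma R\lambda t$. Note that $\|a\|_2\le f(a)\le1$ for $a\in\cA$.

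\medskip\noindent\textbf{Step 1: Independence on a face.} Fix $a\in\cA$ and let
\[
g_a=Ua+\frac tT\,z .
\]
Its entries are i.i.d.\ centered Gaussians of variance $\|a\|_2^2/T+t^2/T^2\le2/T$. For every fixed $\delta$ in the hyperplane $\ip a\delta=t$,
\[
\E\big[g_a(z-U\delta)^\top\big]=\frac{t-\ip a\delta}{T}\,I=0 .
\]
All these vectors are jointly Gaussian, so $g_a$ is independent of the restriction of the affine map $\delta\mapsto z-U\delta$ to the hyperplane.

Let $r_a$ be the residual $z-U\delta$ at a minimizer of $F$ over the face $\cQ\cap\{\ip a\delta=t\}$, with $r_a=0$ if the face is empty. By strict convexity of $\|\cdot\|_2^2$, all minimizers have the same residual. So $r_a$ is a function of the restricted map, and it is continuous because the face is compact. Hence \emph{$r_a$ is independent of $g_a$}.

Consider the event that, for all $a\in\cA$,
\begin{equation}\label{event}
\frac T2\le\|z\|_2^2\le2T,\qquad
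\ip{Ua}z\le\frac\lambda{4\gamma},\qquad
\ip{g_a}{r_a}\le\frac{\lambda\|r_a\|_2}{\sqrt T}.
\end{equation}
Condition on $z$ for the second inequality and on $r_a$ for the third. A union bound shows that \eqref{event} fails with probability at most
\[
2e^{-T/16}+|\cA|\big(e^{-\lambda^2/(64\gamma^2)}+e^{-\lambda^2/4}\big)\le e^{-c\lambda^2},
\]
provided $C$ is large enough. The rest of the proof is deterministic and assumes \eqref{event}.

\medskip\noindent\textbf{Step 2: The residual is close to the noise.} Let $\delta$ be any minimizer of $F$ over $\cQ$, and let $r=z-U\delta$. Since $\cG(\beta)$ has rank at most $R$, Mirsky's inequality gives
\[
f(\beta+\delta)-f(\beta)\ \ge\ f(\delta)-2\sum_{i\le R}\sigma_i(\cG(\delta))\ \ge\ f(\delta)-2\sqrt R\,\|\delta\|_2 .
\]
By Lemma~\ref{l:test}(b) we have $\|\delta\|_2^2\le\gamma tf(\delta)$, and so $2\sqrt R\|\delta\|_2\le\frac12f(\delta)+2\gamma Rt$. By Lemma~\ref{l:test}(b) and \eqref{event}, we also have $\ip{U^\top z}\delta\le\frac\lambda4f(\delta)$. Expanding $F(\delta)\le F(0)$ and inserting these bounds yields
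\begin{equation}\label{basic}
\tfrac12\|U\delta\|_2^2+\tfrac\lambda4f(\delta)\le2\gamma R\lambda t .
\end{equation}
In particular $\|U\delta\|_2^2\le T/8\le\|z\|_2^2/4$, and therefore
\begin{equation}\label{resid}
\ip zr\ge\tfrac12\|z\|_2^2\ge T/4,\qquad \|r\|_2\le\tfrac32\|z\|_2\le3\sqrt T .
\end{equation}

\medskip\noindent\textbf{Step 3: No constraint is active.} Call $a\in\cA$ active if $\ip a\delta=t$. By optimality, there are a subgradient $s\in\partial f(\beta+\delta)$ and multipliers $\mu_a\ge0$ with
\[
\nu:=U^\top r-\lambda s=\sum_{a\text{ active}}\mu_a\,a .
\]
If $a$ is active, then $\delta$ also minimizes $F$ over the face of $a$, so $r=r_a$. As $f$ is a norm, $|\ip as|\le f(a)\le1$. Thus \eqref{event} and \eqref{resid} give
\[
\ip a\nu=\ip{g_a}{r_a}-\frac tT\ip zr-\lambda\ip as\le3\lambda-5\lambda+\lambda<0 .
\]
If any constraint were active, we would get both $\nu\ne0$ and $\|\nu\|_2^2=\sum\mu_a\ip a\nu\le0$, which is impossible.

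So every minimizer over $\cQ$ is interior, and by convexity it is a global minimizer. The set of global minimizers is convex, meets $\cQ$ and avoids its boundary, so it lies inside $\cQ$. For each global minimizer $\delta$, Lemma~\ref{l:test} and \eqref{basic} now give
\[
\|\cG(\delta)\|\le\gamma t\sqrt{\log n}
\qquad\text{and}\qquad
\|\cG(\delta)\|^2\le\|\delta\|_2^2\le\gamma tf(\delta)\le8\gamma^2Rt^2 .
\]
Since $t=20\lambda$, the theorem follows.\qed

\section{Construction of the Test Vectors (Lemma~\ref{l:test})}\label{a:test}
Let $m$ range over the powers of two in $[1,2n)$; there are $L\le\log_2(4n)$ of them. Let $\phi$ be the tent function that vanishes outside $(\frac12,2)$, equals $1$ at $1$, and is linear on $[\frac12,1]$ and on $[1,2]$. Then $\sum_m\phi(d_k/m)=1$ for every $k$. Let $\cA$ consist of all vectors with blocks
\[
a_k=\frac{\phi(d_k/m)}{\sqrt{d_k}}\operatorname{Re}(\zeta^k)\,e,
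\qquad \zeta^{2n}=1,\quad e\in\mathcal E,
\]
together with the same vectors with $\operatorname{Im}$ in place of $\operatorname{Re}$. Then $|\cA|\le4nL\,5^p$. We prove (a) with the bound $68$. Dividing $\cA$ by $68$ afterwards changes only $\gamma$.

Let $\rho_i=\min(i,n+1-i)$ be the depth of the index $i\in\{1,\dots,n\}$. Note that $d_{i+l-1}\ge\max(\rho_i,\rho_l)$.

\medskip\noindent\textbf{Proof of (a).} Let $w_k=\phi(d_k/m)/d_k$ and $X=(w_{i+l-1})_{i,l\le n}$. The matrix $(\zeta^{i}X_{il}\zeta^{l-1})\otimes e^\top$ has the same nuclear norm as $X$, and $\cG(a)$ is its real or imaginary part. So $f(a)\le\|X\|_*$. The function $\phi(u)/u$ is $4$-Lipschitz and bounded by $1$, which gives $|w_k|\le1/m$ and $|w_{k+1}-w_k|\le4/m^2$.

The rows and columns of $X$ of depth at least $2m$ vanish. Delete those of depth greater than $2m$, leaving a $q\times q$ matrix with $q\le4m$. Adjacent rows still differ entrywise by at most $4/m^2$, because any two rows that the deletion brings together are zero. By telescoping, this matrix equals $\mathbf 1v^\top+SD$, where $v^\top$ is its first row, $D$ lists the differences of adjacent rows, and $S$ has entries in $\{0,1\}$. Hence
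\[
\|X\|_*\le\sqrt q\,\|v\|_2+\|S\|_F\|D\|_F\le\frac qm+q\cdot\frac{4q}{m^2}\le68 .
\]

\medskip\noindent\textbf{Dyadic pieces.} Fix $x$ and write $N=N(x)$. Then $\cG(x)=\sum_mH_m$, where $H_m=\cH(b)$ with $b_k=\phi(d_k/m)x_k/\sqrt{d_k}$. Up to the order of its rows, $H_m$ is a submatrix of the block circulant matrix generated by $(b_1^\top,\dots,b_{2n-1}^\top,0)$. The discrete Fourier transform block diagonalizes that matrix, so
\[
\|H_m\|\le\max_{\zeta^{2n}=1}\Big\|\sum_k\zeta^kb_k\Big\|_2\le4N .
\]
The last step applies the net bound to the real and imaginary parts.

At most three scales have $m>n/4$, and together they contribute norm at most $12N$. Call the other scales \emph{small}. For small $m$, a nonzero antidiagonal of $H_m$ has length $d$ with $m/2<d<2m\le n/2$. It therefore lies in a corner of the matrix, and along it
\begin{equation}\label{corner}
(\rho_i,\rho_l)\quad\text{runs through}\quad(1,d),\,(2,d-1),\,\dots,\,(d,1).
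\end{equation}
Let $P_s$ be the coordinate projection onto the indices of depth greater than $s$; on the right of a matrix it acts on block columns. Put $\Pi_m=P_{m/8}-P_{2m}$. Each index is kept by at most four of the $\Pi_m$, so
\begin{equation}\label{overlap}
\textstyle\sum_m\|\Pi_mu\|_2^2\le4\|u\|_2^2 .
\end{equation}

\medskip\noindent\textbf{Proof of (b).} For small $m$, let $s=\lfloor m/8\rfloor$ and
\[
Z_m=2P_sH_mP_s-P_{2s}H_mP_{2s}.
\]
By \eqref{corner} and $d>4s$, the two truncations keep $d-2s$ and $d-4s$ blocks of a nonzero antidiagonal of length $d$. Since $2(d-2s)-(d-4s)=d$, the matrices $Z_m$ and $H_m$ have the same antidiagonal sums. Also $Z_m=\Pi_mZ_m\Pi_m$ and $\|Z_m\|\le12N$. For unit vectors $u,v$, Cauchy--Schwarz and \eqref{overlap} give
\[
\sum_{m\text{ small}}|u^\top Z_mv|\le12N\sum_m\|\Pi_mu\|_2\|\Pi_mv\|_2\le48N .
\]
So $Z=\sum_{m\le n/4}Z_m+\sum_{m>n/4}H_m$ has norm at most $60N$ and the same antidiagonal sums as $\cG(x)$. As $\cG(x')$ is constant along antidiagonals,
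\[
\ip x{x'}=\ip{\cG(x)}{\cG(x')}=\ip Z{\cG(x')}\le60Nf(x').
\]

\medskip\noindent\textbf{Proof of (c).} For small $m$, \eqref{corner} shows that each nonzero block of $H_m$ has $m/4<\max(\rho_i,\rho_l)<2m$. Hence $H_m=\Pi_mH_m+(I-\Pi_m)H_m\Pi_m$. For unit vectors $u,v$, Cauchy--Schwarz and \eqref{overlap} give
\[
\sum_{m\text{ small}}|u^\top H_mv|\le4N\sum_m\big(\|\Pi_mu\|_2+\|\Pi_mv\|_2\big)\le16\sqrt L\,N .
\]
Thus $\|\cG(x)\|\le(12+16\sqrt L)N\lesssim\sqrt{\log n}\,N$.\qed

\section{Proof of the Lower Bounds (Thm.~\ref{t:lower})}\label{a:lower}
Scale so that $\sigma_z=1$ and $\eps=\log n$. As $T\to\infty$ with $n$ fixed, $U^\top U\to I$ in probability. Given $z$, the vector $U^\top z$ is $\cN(0,\|z\|_2^2I/T)$, so it converges in distribution to $\cN(0,I)$.

\medskip\noindent\textbf{Part (i).} Let $J$ be the largest integer with $R:=3\cdot2^{J-1}-2\le\sqrt n$, so that $J\gtrsim\log n$. Let $W\in\R^{n\times n}$ be block diagonal, with order-reversing permutation matrices of sizes $1,2,\dots,2^{J-1}$ followed by a zero block. Then $\|W\|=1$, and the block of size $2^j$ places its ones on antidiagonal $k_j=3\cdot2^j-2$.

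Take $\beta=\frac\lambda2\cG^*(W)$. The impulse response $h=K^{-1}\beta$ has entries $h_{k_j}=\frac\lambda2\cdot2^j/k_j\ge\lambda/6$ for $0\le j<J$, and zeros elsewhere. Its last nonzero entry is $h_R$, so it comes from a finite impulse response system of order $R$. Since $\|h\|_2\ge\lambda\sqrt J/6$, it suffices to show that $\hat h=0$ with probability at least $1/2$.

Let $\xi=U^\top y-\beta=(U^\top U-I)\beta+U^\top z$, which converges in distribution to $\cN(0,I)$. Then
\[
\limsup_{T\to\infty}\ \Pr\big(\gamma N(\xi)\ge\lambda/2\big)\le|\cA|\,e^{-\lambda^2/(8\gamma^2)} .
\]
The right side is below $1/2$ for large $n$, because $\lambda=C_1\log n$ and $\log|\cA|\lesssim\log n$. When $\gamma N(\xi)<\lambda/2$, Lemma~\ref{l:test}(b) gives, for every $x\ne0$,
\[
\ip{U^\top y}x=\tfrac\lambda2\ip W{\cG(x)}+\ip\xi x<\lambda f(x).
\]
Hence $\frac12\|Ux-y\|_2^2+\lambda f(x)>\frac12\|y\|_2^2$ for all $x\neq0$, and $\hat h=0$ is the unique solution.

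\medskip\noindent\textbf{Part (ii).} A minimizer $\delta$ of \eqref{F} satisfies $U^\top U\delta=U^\top z-\lambda s$ for some subgradient $s$ of $f$. Since $f(x)\le\sqrt n\|x\|_2$, we have $\|s\|_2\le\sqrt n$. Therefore
\[
\|\cG(\delta)\|\ge\frac{\|\delta\|_2}{\sqrt n}\ge\frac{\|U^\top z\|_2-\lambda\sqrt n}{\sqrt n\,\|U^\top U\|}.
\]
The right side does not depend on the system. It converges in distribution to $\|g\|_2/\sqrt n-\lambda$ with $g\sim\cN(0,I)$, and this exceeds $M\log n$ with positive probability.\qed

\end{document}
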